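\documentclass{article}
\usepackage[a4paper, margin=1.2in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{tikz}
\usepackage[hidelinks]{hyperref}

\newtheorem{example}{Example}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\br}[1]{\langle #1 \rangle}

\title{PageRank without Numbers:\\ Ordinal Axiomatic Characterization for Nodes and Edges}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
PageRank is most often used to turn an unweighted network into a ranking.
However, its known ordinal characterization concerns a simplified version with no decay factor, while characterizations that include the decay factor assume numerical scores and real node weights.
We characterize the PageRank ranking, with decay and uniform jumps, by purely ordinal axioms on unweighted directed graphs.
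Specifically, an isomorphism-invariant system that ranks nodes, or edges, satisfies our six axioms if and only if it ranks them by PageRank for some decay factor in $(0,1)$.
One of the axioms is a continuity condition, and we show that axioms whose violations are witnessed by finitely many graphs cannot replace it.
In contrast, for each rational decay factor in $(0,1)$, such as $0.85$, replacing it with a single tie in a single graph characterizes the corresponding ranking.
\end{abstract}

\section{Introduction}

Ordering the elements of a network by their importance is a basic task of network analysis, and PageRank~\cite{Page} is the best-known method for it.
In a typical application, the input is a bare list of links and only the resulting order is used.
Since many other methods are available, one would like to know which assumptions about this order lead to PageRank.

The axiomatic approach has given two partial answers.
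Altman and Tennenholtz~\cite{AT05} used ordinal axioms on unweighted graphs.
Their theorem, however, concerns strongly connected graphs and a simplified PageRank that has no decay (damping) factor.
W\k{a}s and Skibski~\cite{WS18,WS23} characterized PageRank with the decay factor, and Kucharczuk, W\k{a}s and Skibski~\cite{KWS} did the same for Edge PageRank.
These results use a richer model, in which nodes have arbitrary real weights and a measure returns real scores.

Numbers are essential in the latter proofs.
In~\cite{KWS,WS23}, an axiom requires that scores add up when two nodes are merged, and the decay factor is the slope in the resulting Cauchy equation.
Moreover, the proof for edges replaces any edge by an equally important one whose start has a suitably chosen weight.
For rankings of unweighted graphs, there is nothing to add and no weight to choose.
Indeed, we show that a ranking can be invariant under all operations that preserve PageRank for every decay factor, including swaps of tied edges, and still differ from every PageRank ranking (Proposition~\ref{prop:mixture}).

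In this paper, we prove that six ordinal axioms characterize the PageRank rankings with decay factors in $(0,1)$ (Theorem~\ref{thm:main}).
To our knowledge, this is the first ordinal characterization of PageRank with decay.
It holds for nodes and for edges, on simple graphs and on multigraphs.
Addition of scores, the equal split among outgoing edges, the existence of a decay factor, and the fact that it is below one are all consequences of the axioms.

We also examine the role of our continuity axiom.
Apart from two degenerate cases, it only settles ties (Theorem~\ref{thm:refine}).
For a given rational decay factor, one prescribed tie can take its place (Theorem~\ref{thm:rational}).
For the whole family, some axiom that involves infinitely many graphs is unavoidable (Proposition~\ref{prop:finitary}).

Our starting point is the idea of~\cite{KWS} that swapping the ends of two edges can take a graph apart.
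The main difficulty is that an edge lying on a cycle need not be tied with any edge of any acyclic graph, so it may have no exact substitute.
Hence, we swap edges of \emph{different} importance and keep track of the direction in which the ranking moves.

\section{Preliminaries}

A \emph{graph} is a triple $G=(V,E,\phi)$, where $V$ and $E$ are finite sets of nodes and edges, and $\phi:E\to V\times V$ gives the \emph{start} and the \emph{end} of each edge.
We write $e:(u,v)$ if $\phi(e)=(u,v)$.
There are no weights.
Throughout the paper, we fix one of three \emph{domains}: all graphs, graphs without parallel edges, or graphs with neither parallel edges nor self-loops.
Axioms apply only when all graphs that they mention belong to the domain.
Our results hold for each of the three.

The out-degree of $u$ is denoted by $d(u)$.
A \emph{sink} has no outgoing edges, a \emph{source} has no incoming edges, and an \emph{isolated} node is both.
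If a path of positive length leads from $u$ to $v$, then $v$ is a \emph{successor} of $u$ and $u$ is a \emph{predecessor} of $v$.
We write $S_u$ for the set of successors of $u$.
Two nodes are \emph{out-twins} if they have the same number of edges to every node.
The disjoint union of graphs is denoted by $G+H$.
\emph{Swapping} edges $e_1:(u_1,v_1)$ and $e_2:(u_2,v_2)$ turns them into $e_1:(u_1,v_2)$ and $e_2:(u_2,v_1)$.

\subsection{PageRank}

For a \emph{decay factor} $a\in(0,1)$, PageRank of nodes~\cite{Page} and of edges~\cite{Chapela,KWS} is the unique solution of
\begin{equation}\label{eq:pr}
PR^a_v(G)=1+a\sum_{e \text{ ending in } v}PR^a_e(G),
\qquad
PR^a_e(G)=\frac{PR^a_u(G)}{d(u)}\quad\text{for } e:(u,v).
\end{equation}
The node values are proportional to the stationary distribution of the usual surfer, who jumps to a uniformly random node with probability $1-a$, and always does so from a sink.

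Let $P(u,v)$ be the fraction of the outgoing edges of $u$ that end in $v$, with zero rows for sinks.
Let $Z=(I-aP)^{-1}=\sum_{n\ge0}a^nP^n$.
Then $PR^a_v=\sum_u Z(u,v)$.
By splitting each walk at its first visit to $v$, we get
\begin{equation}\label{eq:z}
0\le Z(u,v)\le aZ(v,v)\quad\text{for } u\ne v,
\qquad\text{and}\qquad
1\le Z(v,v)\le \frac1{1-a}.
\end{equation}

\subsection{Ranking Systems}

A \emph{node system} assigns to every graph a total preorder of its nodes, and an \emph{edge system} assigns a total preorder of its edges.
We call both \emph{ranking systems} and require them to be invariant under isomorphisms.
The objects being ordered are called \emph{items}.
An \emph{item at $v$} is $v$ itself in a node system, and any edge that starts in $v$ in an edge system.
The \emph{$PR^a$ ranking} orders items by their values in Equation~\eqref{eq:pr}.

In an edge system, every two edges are \emph{comparable}.
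In a node system, two edges are \emph{comparable} if their starts have equal out-degrees, and we then order them as their starts are ordered.
Finally, ``$x$ compares with $y$ as $x'$ with $y'$'' means that the same one of the relations \emph{above}, \emph{tied} and \emph{below} holds in both pairs.

\section{Axioms}

In this section, we state the axioms and the main results.

\begin{itemize}
\item \textbf{Node Deletion:}
Deleting an isolated node does not change the order of the remaining items.

\item \textbf{Edge Deletion:}
Deleting an edge that starts in $u$ does not change the order of the items at nodes outside $S_u$ (for a node system), or outside $S_u\cup\{u\}$ (for an edge system).

\item \textbf{Swap Response:}
Let $e_1:(u_1,v_1)$ and $e_2:(u_2,v_2)$ be comparable edges with $v_1\ne v_2$.
Let an item $x$ at $v_2$ be tied with an item $z$ whose weakly connected component contains neither edge.
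Then, after the edges are swapped, $x$ compares with $z$ as $e_1$ compared with $e_2$ before the swap.

\item \textbf{Committee:}
Let $K$ be a set of out-twins, and let $u\notin K$ be a non-sink whose outgoing edges all end in $K$.
Replacing these edges by any nonempty set of edges from $u$ to $K$ does not change the order of the items at nodes outside $K\cup\{u\}$.

\item \textbf{Baseline:}
In the three-node path $u\to v\to w$, the item at $v$ is above the item at $u$.

\item \textbf{Continuity:}
Let an item $x$ be above an item $y$ at $w$.
Then, for some $k\ge1$, item $x$ is not below $y$ after we add a new source with one edge to $w$ and one edge to each of $k-1$ new sinks.
\end{itemize}

\begin{theorem}\label{thm:main}
A node or edge system satisfies Node Deletion, Edge Deletion, Swap Response, Committee, Baseline, and Continuity if and only if it is the $PR^a$ ranking for some $a\in(0,1)$.
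This $a$ is unique.
\end{theorem}

The first two axioms are the ordinal forms of the axioms with the same names in~\cite{KWS,WS23}.

\emph{Swap Response} takes the place of Edge Swap from these papers.
Edge Swap concerns equally important edges and constrains the whole graph.
Our axiom also covers unequal edges, but constrains only the items at their ends.
It says that a page which trades a backlink for a better one wins a tie with an unrelated page, and that an even trade preserves the tie.
In this, it resembles positive responsiveness in voting~\cite{May}.

\emph{Committee} takes the place of both Edge Multiplication and Node Redirect.
Suppose that a page links only to mirrors of one site.
Then it is irrelevant to the rest of the network which of the mirrors it lists, and how many.
The name comes from Vote by Committee~\cite{AT05}, which inserts a new layer of intermediate nodes.
That operation changes PageRank with decay, so in our axiom the committee is present both before and after the change.

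\emph{Baseline} says, in one small graph, that having a backlink is better than having none.
\emph{Continuity} says that a link from an otherwise unknown page with sufficiently many links cannot reverse a strict comparison.
It is an Archimedean condition of the kind used for scoring rules~\cite{Smith,Young}.

We call the five axioms other than Continuity the \emph{basic axioms}.
To read the decay factor off a ranking, we define a graph $C_{p,q}$ for positive integers $p,q$.
It consists of a node $v$ at which $p+q$ paths of length one end, a node $w$ at which $q$ paths of length two end, and an edge from each of $v$ and $w$ to its own sink.
The paths are disjoint except for their last nodes.
Here $PR^a_v=1+a(p+q)$ and $PR^a_w=1+aq(1+a)$.
Thus, in the $PR^a$ ranking, the item at $w$ compares with the item at $v$ as $a$ with $p/q$.

\begin{itemize}
\item \textbf{$(p,q)$-Calibration:} In $C_{p,q}$, the items at $v$ and $w$ are tied.
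\end{itemize}

\begin{theorem}\label{thm:rational}
Let $0<p<q$ be integers.
A node or edge system satisfies the basic axioms and $(p,q)$-Calibration if and only if it is the $PR^{p/q}$ ranking.
\end{theorem}

\begin{theorem}\label{thm:refine}
Let a node or edge system satisfy the basic axioms.
Let $a$ be the supremum of $0$ and of all $p/q$ such that the item at $w$ is not below the item at $v$ in $C_{p,q}$.
Then $a\le1$.
If $0<a<1$, then in every graph an item with greater $PR^a$ is ranked strictly higher.
\end{theorem}

\begin{example}
Consider a search engine designer who accepts the basic axioms and thinks about pages that contain a single link.
She decides that links from $37$ such pages with no backlinks are worth exactly as much as links from $20$ such pages, each of which has one backlink from a page of the former kind.
This is $(17,20)$-Calibration.
By Theorem~\ref{thm:rational}, she has now committed to PageRank with $a=0.85$ on every network.
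\end{example}

\section{Proof of Uniqueness}

In this section, we prove Theorems~\ref{thm:main}--\ref{thm:refine}.
We first verify the axioms for PageRank.

\begin{lemma}\label{lem:sound}
For $a\in(0,1)$, the $PR^a$ rankings of nodes and edges satisfy all six axioms.
Moreover, let $G'$ arise from $G$ by swapping $e_1:(u_1,v_1)$ and $e_2:(u_2,v_2)$ with $v_1\ne v_2$, and let $\delta=PR^a_{e_1}(G)-PR^a_{e_2}(G)$.
Then
\begin{equation}\label{eq:swap}
PR^a_{v_2}(G')-PR^a_{v_2}(G)=\kappa\delta\quad\text{for some } 0<\kappa\le \frac a{1-a},
\end{equation}
and $PR^a_{e_1}(G')-PR^a_{e_2}(G')$ has the same sign as $\delta$.
\end{lemma}

\begin{proof}
Let $\xi$ and $\xi'$ be the row vectors of node values in $G$ and $G'$, and let $P',Z'$ be the matrices of $G'$.
We have $\xi P'=\xi P+\delta(\mathbf 1_{v_2}-\mathbf 1_{v_1})$.
Hence $(\xi'-\xi)(I-aP')=a\delta(\mathbf 1_{v_2}-\mathbf 1_{v_1})$.
This gives Equation~\eqref{eq:swap} with $\kappa=a(Z'(v_2,v_2)-Z'(v_1,v_2))$, and the bounds follow from~\eqref{eq:z}.
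Applying Equation~\eqref{eq:swap} to the reverse swap gives the claim about signs.
A swap changes neither out-degrees nor values in other components, so Swap Response holds.

In Node Deletion and Edge Deletion, the equations for the items in question form a closed subsystem that the operation does not alter.
Baseline holds since $1+a>1$.
The source added in Continuity raises the value of each old node $t$ by $aZ(w,t)/k$, which tends to zero.

For Committee, sum the equations of the nodes in $K$.
As these nodes are out-twins, we obtain a linear system in the unknowns $\sum_{t\in K}PR^a_t$ and $PR^a_t$ for $t\notin K$.
It has a unique solution, because its transition matrix is substochastic and $a<1$.
The edges of $u$ enter the system only through the fact that all of them end in $K$.
Hence the values of the nodes outside $K$ do not change.
\end{proof}

From now on, we fix a ranking system that satisfies the basic axioms.
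The proof has the following structure:
\begin{itemize}
\item First, we place the nodes of all graphs on one ordinal scale (Proposition~\ref{prop:standing}).
\item Then, we study a family of trees, which we call branches.
\begin{itemize}
\item We show that their order is described by the PageRank recursion in an ordered group, with an operator $T$ in place of the decay factor (Lemmas~\ref{lem:feed} and~\ref{lem:group}).
\item Using a cycle of length two, we show that $T$ decreases positive elements (Lemma~\ref{lem:decay}). This lets us pass to real numbers (Lemmas~\ref{lem:real} and~\ref{lem:roots}).
\end{itemize}
\item Finally, we reduce an arbitrary graph to branches by cutting its edges one at a time (Lemma~\ref{lem:any}).
\end{itemize}

Call a node \emph{ranked} if there is an item at it.
Thus all nodes are ranked in a node system, and all non-sinks are ranked in an edge system.

\begin{proposition}\label{prop:standing}
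One can assign to each ranked node $v$ of each graph $G$ a \emph{standing} $\sigma_G(v)$ in a single totally ordered set, invariantly under isomorphisms, so that the items of $G$ compare as the standings of their nodes.
Moreover:
\begin{itemize}
\item[(a)] (Locality) If a set $U$ contains all predecessors of its nodes, then standings in $U$ do not change when we delete edges that start outside $U$ or isolated nodes outside $U$.
In a node system, the standing of a node $v\notin S_v$ also does not change when we delete its outgoing edges.
\item[(b)] (Swap) Let $G'$ arise by swapping comparable edges $e_1:(u_1,v_1)$ and $e_2:(u_2,v_2)$, where $v_1\ne v_2$ and $v_2$ is ranked.
Then $\sigma_{G'}(v_2)$ compares with $\sigma_G(v_2)$ as $\sigma_G(u_1)$ with $\sigma_G(u_2)$.
Also, the standings of $u_1$ and $u_2$ compare in the same way in $G$ and in $G'$.
\item[(c)] The operation in Committee does not change standings outside $K\cup\{u\}$.
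\end{itemize}
\end{proposition}

\begin{proof}
We first assign standings to items.
By Edge Deletion and Node Deletion, the ranking of $G+H$ restricts to the ranking of $G$.
Compare an item $x$ of $G$ with an item $y$ of $H$ as they are compared in $G+H$, using disjoint copies.
This relation is total, and it is transitive because any three graphs can be placed in one disjoint union.
Standings are its equivalence classes.
If $\hat G$ is a copy of $G$, then by symmetry each item $x$ is tied with its copy $\hat x$ in $G+\hat G$.
Hence standings agree with the ranking of $G$.

Now apply an axiom to $G+\hat G$, modifying only $G$, and compare $x$ with $\hat x$.
This gives (a), (c) and the first part of (b) for standings of items.
The second part of (b) follows by applying the first part to the swap and to its reverse.

It remains to show that, in an edge system, edges $e_1:(u,v_1)$ and $e_2:(u,v_2)$ are tied.
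If $v_1=v_2$, then an automorphism exchanges them.
Otherwise, we may assume that $v_2\ne u$.
We may also assume that there is an item $x$ at $v_2$: if $v_2$ is a sink, we give it an edge to a new sink, which by (a) affects neither $e_1$ nor $e_2$.
Swapping $e_1$ and $e_2$ produces an isomorphic graph, and the isomorphism fixes $x$.
So the standing of $x$ does not change, and by (b) the two edges are tied.
\end{proof}

We now define \emph{branches} recursively.
Let $\alpha$ be a finite, possibly empty, multiset of branches, and let $d\ge1$.
The branch $\br\alpha_d$ has a \emph{root} with $d$ edges to $d$ different sinks.
One of these edges is called the \emph{output}.
In addition, $\alpha$ is fed to the root, where \emph{feeding} $\alpha$ to a node $v$ means adding a disjoint copy of each branch in $\alpha$ and identifying the end of its output with $v$.

We abbreviate $\br\alpha_1$ to $\br\alpha$.
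Multisets are written additively, $0$ is the empty one, and a branch is identified with the corresponding one-element multiset.
For instance, $\br0$ is a single edge, $\br{\br0}$ is the path from Baseline, and Continuity feeds $\br0_k$ to $w$.

By Locality, the root of a branch keeps its standing when the branch is fed to a node of any graph.
Let $s(\alpha)$ be the standing of the root of $\br\alpha$.

\begin{lemma}\label{lem:feed}
\begin{itemize}
\item[(a)] Let $v$ be a ranked node of a graph, and let $B,B'$ be branches with comparable outputs.
The standing of $v$ after feeding it $B$ compares with its standing after feeding it $B'$ as the root of $B$ with the root of $B'$.
\item[(b)] For all multisets $\alpha,\beta$ and every branch $B=\br\gamma_d$,
\begin{align}
s\big(d\br{\alpha+B}+d\br\beta\big)&=s\big(d\br\alpha+d\br{\beta+B}\big),\label{eq:move}\\
s\big(d\br{B}\big)&=s\big(\br{\br\gamma}+(d-1)\br0\big).\label{eq:split}
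\end{align}
\end{itemize}
\end{lemma}

\begin{proof}
For (a), feed $B'$ to $v$, add a disjoint copy of $B$, and swap the two outputs.
Now $B$ is fed to $v$ and $B'$ is a separate component.
The claim follows from Swap and Locality.

For (b), take multisets $\alpha_1,\dots,\alpha_n$.
For a nonempty $J\subseteq\{1,\dots,n\}$, put
\[
\mu_J=\sum_{i\in J}\br{\alpha_i+\br\gamma_{|J|}}+\sum_{i\notin J}\br{\alpha_i}.
\]
We show that $s(\mu_J)$ does not depend on $J$.
Start from the branch $\br{\br{\alpha_1}+\dots+\br{\alpha_n}}$.
Let $c$ be its root, and let $k_i$ be the root of $\br{\alpha_i}$.
Add a node $u$ with one edge to $k_i$ for each $i\in J$, and feed $\gamma$ to $u$.
The nodes $k_1,\dots,k_n$ are out-twins, so by Proposition~\ref{prop:standing}c the standing of $c$ does not depend on $J$.

Take $i\in J$.
Deleting all edges that start neither in $k_i$ nor in its predecessors, and then the isolated nodes, leaves the branch $\br{\alpha_i+\br\gamma_{|J|}}$.
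Thus $k_i$ has the standing of the root of this branch.
Add a disjoint copy of the branch and swap its output with the edge $(k_i,c)$.
By Swap, the standing of $c$ does not change.
We do this for each $i\in J$ in turn; earlier swaps do not affect the argument for later ones.
At the end, the component of $c$ is $\br{\mu_J}$.
Hence the standing of $c$ is $s(\mu_J)$, as required.

For Equation~\eqref{eq:move}, let $n=2d$, let the first $d$ multisets be $\alpha$ and the others $\beta$, and let $J$ be the first or the second half of the indices.
For Equation~\eqref{eq:split}, let $n=d$ and $\alpha_i=0$, and let $J$ be $\{1,\dots,d\}$ or $\{1\}$.
\end{proof}

The next lemma recovers addition from the order.

\begin{lemma}\label{lem:group}
There are a totally ordered abelian group $A$, an additive map $\alpha\mapsto[\alpha]$ from multisets of branches to $A$ whose image generates $A$, and a strictly increasing additive map $T:A\to A$ with the following properties.
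The standing $s(\alpha)$ compares with $s(\beta)$ as $[\alpha]$ with $[\beta]$, the element $\iota=[\br0]$ is positive, and
\begin{equation}\label{eq:rec}
d\,[\br\gamma_d]=\iota+T[\gamma]\quad\text{for all }\gamma\text{ and }d.
\end{equation}
\end{lemma}

\begin{proof}
Let $B$ be a branch whose root has out-degree $d$.
Suppose that $s(\alpha)\ge s(\beta)$ and $s(\beta+B)\ge s(\alpha+B)$, and that at least one inequality is strict.
Replacing one branch at a time and using Lemma~\ref{lem:feed}a, we get
\[
s\big(d\br\alpha+d\br{\beta+B}\big)>s\big(d\br\beta+d\br{\alpha+B}\big),
\]
which contradicts Equation~\eqref{eq:move}.
Hence $s(\alpha+B)$ always compares with $s(\beta+B)$ as $s(\alpha)$ with $s(\beta)$.
By induction, the same holds with any multiset in place of $B$.

Therefore, identifying multisets with equal values of $s$ gives a totally ordered cancellative commutative monoid.
Let $[\alpha]$ be the class of $\alpha$, and let $A$ be the group of differences, in which $[\alpha]-[\beta]>0$ if and only if $s(\alpha)>s(\beta)$.
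Being totally ordered, $A$ is torsion-free.
Baseline says that $s(\br0)>s(0)$, that is, $\iota>0$.

Put $t(\alpha)=[\br\alpha]-\iota$.
By Lemma~\ref{lem:feed}a, $t(\alpha)$ compares with $t(\beta)$ as $[\alpha]$ with $[\beta]$.
Equation~\eqref{eq:move} with $\beta=0$ gives $t(\alpha+B)=t(\alpha)+t(B)$ after canceling $d$, so $t$ is additive.
Thus $T([\alpha]-[\beta])=t(\alpha)-t(\beta)$ is well defined, additive and strictly increasing, and $[\br\gamma]=\iota+T[\gamma]$.
Finally, Equation~\eqref{eq:split} becomes
\[
d\iota+d\,T[\br\gamma_d]=d\iota+T[\br\gamma].
\]
Since $T$ is injective, $d[\br\gamma_d]=[\br\gamma]$, which gives Equation~\eqref{eq:rec}.
\end{proof}

So far, nothing prevents importance from growing along a path.
In~\cite{KWS}, this is excluded because the score of a self-loop must be finite and non-negative.
An ordinal scale has no such constraint, so we argue differently.

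\begin{lemma}\label{lem:decay}
If $z\in A$ and $z>0$, then $0<Tz<z$.
\end{lemma}

\begin{proof}
The first inequality holds since $T$ is strictly increasing.
Write $z=[\alpha]-[\beta]$.
Take a cycle on two nodes $v$ and $w$, feed $\mu$ to $v$ and $\nu$ to $w$, and denote the standing of $v$ by $h(\mu,\nu)$.
Since $s(\alpha)>s(\beta)$, swapping the outputs of $\br\alpha$ and $\br\beta$ shows that
\[
h(\br\alpha,\br\beta)>h(\br\beta,\br\alpha).
\]
In the graph on the left-hand side, $w$ and the root of $\br\alpha$ are out-twins, as each has a single edge, which ends in $v$.
By Proposition~\ref{prop:standing}c, we can move the output of $\br\beta$ from $w$ to that root without changing the standing of $v$.
Treating the right-hand side in the same way, we obtain
\[
h\big(\br{\alpha+\br\beta},0\big)>h\big(\br{\beta+\br\alpha},0\big).
\]
By Lemma~\ref{lem:feed}a, $s(\alpha+\br\beta)>s(\beta+\br\alpha)$.
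This means that $[\alpha]+\iota+T[\beta]>[\beta]+\iota+T[\alpha]$, that is, $z>Tz$.
\end{proof}

Now, we define the decay factor, using the classical construction of H\"older~\cite{Holder}.

\begin{lemma}\label{lem:real}
There are a non-decreasing additive map $\rho:A\to\mathbb R$ and a number $a\in[0,1]$ such that $\rho(\iota)=1$ and $\rho(Tz)=a\rho(z)$ for all $z$.
This $a$ is the number defined in Theorem~\ref{thm:refine}.
Moreover:
\begin{itemize}
\item[(a)] Continuity implies that $0<a<1$;
\item[(b)] $(p,q)$-Calibration implies that $a=p/q$ and that $\rho$ is injective.
\end{itemize}
\end{lemma}

\begin{proof}
By Equation~\eqref{eq:rec}, Lemma~\ref{lem:decay} and induction, $0<[\br\gamma_d]\le\iota+[\gamma]$.
Hence every $z\in A$ lies between two integer multiples of $\iota$.
For $n\ge1$, let $m_n(z)$ be the integer $m$ with $m\iota\le nz<(m+1)\iota$, and put
\[
\rho(z)=\sup\{m/n: m\in\mathbb Z,\ n\ge1,\ m\iota\le nz\}.
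\]
Then $m_n(z)\le n\rho(z)\le m_n(z)+1$.
The map $\rho$ is non-decreasing and $\rho(\iota)=1$.
It is additive because $m_n(z+z')-m_n(z)-m_n(z')\in\{0,1\}$ for all $n$.

Let $a=\rho(T\iota)$, which lies in $[0,1]$ by Lemma~\ref{lem:decay}.
Applying $T$ and then $\rho$ to the inequalities that define $m_n(z)$ gives $a\,m_n(z)\le n\rho(Tz)\le a(m_n(z)+1)$.
Dividing by $n$ and letting $n\to\infty$, we get $\rho(Tz)=a\rho(z)$.

The graph $C_{p,q}$ is the disjoint union of $\br{(p+q)\br0}$, with root $v$, and $\br{q\br{\br0}}$, with root $w$.
So $w$ compares with $v$ as $q(\iota+T\iota)$ with $(p+q)\iota$, that is, as $qT\iota$ with $p\iota$.
Hence $a$ is the supremum from Theorem~\ref{thm:refine}.

For (a), let $[\alpha]>[\beta]$ and apply Continuity to the disjoint union of $\br\alpha$ and $\br\beta$.
For some $k$, we get $[\alpha]\ge[\beta]+[\br0_k]$.
Since $k[\br0_k]=\iota$, we have $\rho([\alpha]-[\beta])\ge1/k$.
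Thus $\rho$ is positive on positive elements, in particular on $T\iota$ and $\iota-T\iota$.

For (b), we have $qT\iota=p\iota$, so $a=p/q$.
Consider the elements $z$ such that $nz=m\iota$ for some integers $n\ge1$ and $m$.
They form a subgroup that is closed under $T$ and contains $z$ whenever it contains a positive multiple of $z$.
By Equation~\eqref{eq:rec} and induction, this subgroup is $A$.
If $nz=m\iota$ and $\rho(z)=0$, then $m=0$, and so $z=0$.
\end{proof}

In the next two lemmas, we assume that $0<a<1$.
The \emph{score} $\pi_G(v)$ of a ranked node is the value of $PR^a$ on the items at $v$.
By a \emph{root} we mean the root $r$ of some branch, and $\sigma(r)$ and $\pi(r)$ are computed in that branch.
We call the system \emph{calibrated} if it satisfies $(p,q)$-Calibration for some $0<p<q$.

\begin{lemma}\label{lem:roots}
\begin{itemize}
\item[(a)] For roots $r$ and $r'$, if $\pi(r)>\pi(r')$, then $\sigma(r)>\sigma(r')$.
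In a calibrated system, roots with equal scores have equal standings.
\item[(b)] For each $d\ge1$, the values of $PR^a$ on the outputs of the branches $\br\alpha_d$ are dense in $[1/d,\infty)$.
If $a$ is rational, then they include all rational numbers in this interval.
\end{itemize}
\end{lemma}

\begin{proof}
Applying $\rho$ to Equation~\eqref{eq:rec} shows, by induction, that $\rho[B]$ is $PR^a$ of the output of $B$.
In an edge system, the root of $B$ therefore has score $\rho[B]$, and by Lemma~\ref{lem:feed}a the roots of $B$ and $B'$ compare as $[B]$ with $[B']$.
In a node system, the root of $\br\alpha_d$ has score $1+a\rho[\alpha]$, and by Locality its standing is $s(\alpha)$.
In both cases, (a) follows because $\rho$ is non-decreasing, and injective for a calibrated system.

For (b), the output of $\br{m\br0_n}_d$ has value $(1+am/n)/d$, where $m\ge0$ and $n\ge1$ are arbitrary integers.
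\end{proof}

We turn to arbitrary graphs.
Call a ranked node $v$ \emph{correct} in $G$ if $\sigma_G(v)$ compares with $\sigma(r)$ as $\pi_G(v)$ with $\pi(r)$ for every root $r$ with $\pi(r)\ne\pi_G(v)$.
For a calibrated system, we require this for all roots, including those with $\pi(r)=\pi_G(v)$.

Let $e:(u,v)$ be an edge, and let $B$ be a branch whose output $f$ is comparable with $e$.
To \emph{cut $e$ with $B$}, we add a disjoint copy of $\br B$, with root $c$, and swap $e$ and $f$ (see Figure~\ref{fig:cut}).
Afterwards, $B$ is fed to $v$, and $e$ ends in $c$.
This creates no self-loops or parallel edges, so the graph stays in the domain.
Note that $c$ is ranked.

\begin{figure}[t]
\centering
\begin{tikzpicture}[n/.style={circle,draw,minimum size=0.6cm,inner sep=0}]
\node[n] (u) at (0,1.3) {$u$}; \node[n] (v) at (1.8,1.3) {$v$};
\node[n] (r) at (0,0) {$r$}; \node[n] (c) at (1.8,0) {$c$}; \node[n] (t) at (3.2,0) {};
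\path[->,thick] (u) edge node[above] {$e$} (v) (r) edge node[below] {$f$} (c) (c) edge (t);
\node[n] (u2) at (6,1.3) {$u$}; \node[n] (v2) at (7.8,1.3) {$v$};
\node[n] (r2) at (6,0) {$r$}; \node[n] (c2) at (7.8,0) {$c$}; \node[n] (t2) at (9.2,0) {};
\path[->,thick] (u2) edge node[above,pos=0.25] {$e$} (c2) (r2) edge node[below,pos=0.25] {$f$} (v2) (c2) edge (t2);
\end{tikzpicture}
\caption{Cutting $e$ with a branch that has root $r$ and output $f$: before the swap (left) and after it (right). Other edges of $u$, $v$ and $r$ are omitted.}
\label{fig:cut}
\end{figure}

\begin{lemma}\label{lem:any}
Every ranked node of every graph is correct.
\end{lemma}

\begin{proof}
Fix a graph with nodes $V_0$ and edges $E_0$.
Consider all graphs $G$ obtained from it by cutting some edges of $E_0$, each at most once and with any admissible branch.
Call the remaining edges of $E_0$ \emph{uncut}.
We prove, by induction on the number of uncut edges, that every ranked $v\in V_0$ is correct in every such $G$.
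There are three cases, and the last one includes the base of the induction.

\medskip\noindent
\emph{Case 1: $v$ has an uncut outgoing edge $e$.}
Let $r$ be the root of a branch $B=\br\alpha_d$.
In a node system, neither $\sigma(r)$ nor $\pi(r)$ depends on $d$, so we may take $d=d(v)$.
Thus, for both kinds of systems, the output of $B$ is comparable with $e$.
Let $H$ be obtained by cutting $e$ with $B$.
The standing and the score of $r$ are not affected by the cut.

By the second part of Swap, $\sigma_G(v)$ compares with $\sigma(r)$ as $\sigma_H(v)$ does.
By the last claim of Lemma~\ref{lem:sound}, $\pi_G(v)$ compares with $\pi(r)$ as $\pi_H(v)$ does.
By the inductive assumption, $v$ is correct in $H$.
As $r$ was arbitrary, $v$ is correct in $G$.

\medskip\noindent
\emph{Case 2: $v$ has an uncut incoming edge $e:(u,v)$.}
By Case~1, $u$ is correct in $G$.
Let $x=PR^a_e(G)$, so that $x\ge1/d(u)$.

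Suppose first that the system is calibrated.
Then $a$ and $x$ are rational.
By Lemma~\ref{lem:roots}b, some branch $\br\alpha_{d(u)}$ has an output of value $x$, and its root has the standing of $u$ because $u$ is correct.
By Swap and Equation~\eqref{eq:swap}, cutting $e$ with this branch changes neither the standing nor the score of $v$.
So $v$ is correct by the inductive assumption.

Otherwise, fix $\varepsilon>0$.
There are branches $B^-$ and $B^+$ whose outputs are comparable with $e$ and have values within $\varepsilon$ of $x$, and whose roots satisfy
\[
\sigma(r^-)\le\sigma_G(u)\le\sigma(r^+).
\]
Indeed, since $u$ is correct, it suffices to choose values slightly below and slightly above $x$.
Lemma~\ref{lem:roots}b provides them (in an edge system, any $d$ may be used), except for the lower value in a node system with $x=1/d(u)$.
In that situation $u$ is a source, so by Locality it has the standing of the root of $\br0_{d(u)}$, and we take this branch as $B^-$.

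Let $H^\pm$ be obtained by cutting $e$ with $B^\pm$.
Swap and Equation~\eqref{eq:swap} give
\[
\sigma_{H^-}(v)\le\sigma_G(v)\le\sigma_{H^+}(v)
\qquad\text{and}\qquad
|\pi_{H^\pm}(v)-\pi_G(v)|\le\frac{a\varepsilon}{1-a}.
\]
Let $r$ be a root with $\pi(r)>\pi_G(v)$.
For small $\varepsilon$, we have $\pi(r)>\pi_{H^+}(v)$.
By the inductive assumption, $\sigma(r)>\sigma_{H^+}(v)\ge\sigma_G(v)$.
If $\pi(r)<\pi_G(v)$, we use $H^-$ in the same way.

\medskip\noindent
\emph{Case 3: no uncut edge is incident to $v$.}
All incoming edges of $v$ are then outputs of branches fed to $v$, and its outgoing edges end in different nodes created by the cuts.
If $v$ is a sink, then the system is a node system, and we give $v$ an edge to a new sink; this changes neither its standing nor its score.
Now delete all edges that start neither in $v$ nor in its predecessors, and then the isolated nodes.
What remains is a branch with root $v$, and the standing and the score of $v$ are unchanged.
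So $v$ is correct by Lemma~\ref{lem:roots}a.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:refine}]
The bound $a\le1$ is in Lemma~\ref{lem:real}.
Let $0<a<1$ and $\pi_G(v)>\pi_G(w)$.
All scores lie in $[1,\infty)$ for a node system and in $(0,\infty)$ for an edge system.
By Lemma~\ref{lem:roots}b, the scores of roots are dense in the respective interval.
Choose a root $r$ with $\pi_G(v)>\pi(r)>\pi_G(w)$.
Lemma~\ref{lem:any} gives $\sigma_G(v)>\sigma(r)>\sigma_G(w)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
PageRank satisfies the axioms by Lemma~\ref{lem:sound}.
Conversely, the axioms give $0<a<1$ by Lemma~\ref{lem:real}a, so by Theorem~\ref{thm:refine} only ties remain to be checked.
Suppose that $\pi_G(v)=\pi_G(w)$, but $\sigma_G(v)>\sigma_G(w)$.
Let $\hat w$ be the copy of $w$ in a disjoint copy $\hat G$ of $G$.
By Continuity in $G+\hat G$, for some $k$ the standing of $v$ is at least that of $\hat w$ after $\br0_k$ is fed to $\hat w$.
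However, this operation strictly increases the score of $\hat w$ and preserves the score of $v$, which contradicts Theorem~\ref{thm:refine}.
Finally, two different decay factors give different rankings of $C_{p,q}$ when $p/q$ lies between them.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rational}]
The $PR^{p/q}$ ranking satisfies the basic axioms by Lemma~\ref{lem:sound}, and it has the required tie in $C_{p,q}$.
Conversely, Lemma~\ref{lem:real}b gives $a=p/q$, and Theorem~\ref{thm:refine} covers unequal scores.
Every score is rational, so by Lemma~\ref{lem:roots}b it is the score of some root.
By Lemma~\ref{lem:any}, all nodes with this score have the standing of that root, so their items are tied.
\end{proof}

\section{Comparison with Other Ranking Systems}

In this section, we look at systems that satisfy most of our axioms.
We first show why Edge Swap, which concerns only tied edges, cannot be used instead of Swap Response.

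\begin{proposition}\label{prop:mixture}
Let $a,b\in(0,1)$ be algebraically independent over $\mathbb Q$, and rank nodes, or edges, by $PR^a+PR^b$.
This system satisfies all six axioms except Swap Response, and swapping two tied comparable edges never changes its ranking.
It is not a PageRank ranking.
\end{proposition}

\begin{proof}
An operation that preserves $PR^t$ of an item for every $t$ also preserves $PR^a+PR^b$.
This gives both deletion axioms and Committee.
Baseline and Continuity follow as in Lemma~\ref{lem:sound}.

For two items, the difference of their values of $PR^t$ is a rational function $D(t)$ with rational coefficients.
If they are tied, then $D(a)+D(b)=0$.
By algebraic independence, $D(t)+D(t')$ vanishes identically, so $D=0$.
Thus tied comparable edges have equal $PR^t$ for every $t$.
After they are swapped, the old values still solve Equation~\eqref{eq:pr}, so the ranking is unchanged.

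Suppose that the system is the $PR^c$ ranking.
The outputs of $\br0$, $\br{\br0}$ and $\br{\br{\br0}}$ have values $1$, $1+t$ and $1+t+t^2$.
By feeding copies of these branches to two roots of out-degree one, we can make $D$ any integer combination of $t$, $t^2$ and $t^3$.
Since $D(a)+D(b)$ always has the sign of $D(c)$, the vector $(a+b,a^2+b^2,a^3+b^3)$ is proportional to $(c,c^2,c^3)$.
Hence $(a+b)(a^3+b^3)=(a^2+b^2)^2$, that is, $ab(a-b)^2=0$, a contradiction.
By Theorem~\ref{thm:main}, Swap Response must fail.
\end{proof}

Next, we consider Continuity.
Call an axiom \emph{finitary} if each violation is witnessed by finitely many graphs, in the sense that every system with the same rankings of these graphs violates it too.
The basic axioms and Calibration are finitary.

\begin{proposition}\label{prop:finitary}
For nodes as well as for edges, no set of finitary axioms is satisfied exactly by the $PR^a$ rankings with $a\in(0,1)$.
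\end{proposition}

\begin{proof}
PageRank values are rational functions of $a$.
Hence, for every graph, the $PR^a$ ranking is constant for $a$ in some interval $(1/2,1/2+\varepsilon)$.
Consider the system that assigns this ranking to each graph.
On any finite set of graphs, it agrees with one PageRank ranking, so it satisfies every finitary axiom that all of them satisfy.
In $C_{p,q}$, it puts the item at $w$ above the item at $v$ exactly when $p/q\le1/2$.
The $PR^a$ ranking does so exactly when $p/q<a$, so the two differ for every $a$.
\end{proof}

\begin{proposition}
For node systems, the six axioms of Theorem~\ref{thm:main} are independent.
\end{proposition}

\begin{proof}
For each axiom, we give a system that violates it.
The other five axioms are verified as in Lemma~\ref{lem:sound}.
\begin{itemize}
\item \emph{Node Deletion.}
Use $PR^{1/2}$ if the number of nodes is even and $PR^{1/3}$ otherwise (for Continuity, take a large even $k$).
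Adding an isolated node changes the ranking of $C_{1,2}$.
\item \emph{Edge Deletion.}
Use $PR^{1/2}$ with the values of sinks doubled.
The start of a lone edge is below an isolated node, but is tied with it once the edge is deleted.
\item \emph{Swap Response.}
Use the system from Proposition~\ref{prop:mixture}.
\item \emph{Committee.}
Use Equation~\eqref{eq:pr} with $a=1/2$ and $d(u)^2$ in place of $d(u)$; the transition matrix remains substochastic.
This system violates Equation~\eqref{eq:split} for $\gamma=0$ and $d=2$.
\item \emph{Baseline.}
Tie all nodes.
\item \emph{Continuity.}
Rank by $PR^{1/2}$ and break ties by $PR^{1/3}$.
In $C_{1,2}$, node $v$ is above $w$, but feeding any $\br0_k$ to $w$ reverses this.\qedhere
\end{itemize}
\end{proof}

\section{Related Work}

The closest result in terms of the model is that of Altman and Tennenholtz~\cite{AT05}, who characterized the ranking given by PageRank without decay on strongly connected graphs.
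Palacios-Huerta and Volij~\cite{PV} characterized a related scoring method for journals, also without decay.
W\k{a}s and Skibski~\cite{WS23} point out that these two axiomatizations do not extend to PageRank with decay.
Other ordinal work has produced impossibility theorems~\cite{AT08} and has tested known measures against axioms such as rank monotonicity~\cite{BLV,BV}.

PageRank with decay was characterized in~\cite{WRS,WS18,WS21,WS23}, in each case as a real-valued measure on graphs with node weights.
These theorems determine the scores and cover personalized PageRank, which lies outside our model.

The closest result in terms of the method is that of Kucharczuk, W\k{a}s and Skibski~\cite{KWS}.
Our derivation of Locality follows theirs, and our cuts adapt their replacement of incoming edges by source edges.
The way in which a constant factor arises from an order-preserving shift is analogous to the derivation of discounting from stationary preferences, which goes back to Koopmans~\cite{Koopmans}.

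\section{Conclusions}

We showed that the PageRank rankings of nodes and of edges, with decay factors in $(0,1)$, are determined by six axioms that mention only unweighted graphs and comparisons.
For a rational decay factor, five of these axioms and one tie suffice.

Two questions remain open.
First, we did not classify the systems that satisfy the basic axioms and have $a=0$ or $a=1$ in Theorem~\ref{thm:refine}; the latter case may connect our axioms with those of Altman and Tennenholtz.
Second, our proof uses sources and sinks, so it does not apply to systems defined only on strongly connected or on undirected graphs.

\begin{thebibliography}{99}

\bibitem{AT05} A. Altman and M. Tennenholtz. Ranking systems: the PageRank axioms. In \emph{Proceedings of ACM EC}, pages 1--8, 2005.

\bibitem{AT08} A. Altman and M. Tennenholtz. Axiomatic foundations for ranking systems. \emph{Journal of Artificial Intelligence Research}, 31:473--495, 2008.

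\bibitem{BLV} P. Boldi, A. Luongo, and S. Vigna. Rank monotonicity in centrality measures. \emph{Network Science}, 5, 2017.

\bibitem{BV} P. Boldi and S. Vigna. Axioms for centrality. \emph{Internet Mathematics}, 10, 2014.

\bibitem{Chapela} V. Chapela, R. Criado, S. Moral, and M. Romance. \emph{Intentional Risk Management through Complex Networks Analysis}. Springer, 2015.

\bibitem{Holder} O. H\"older. Die Axiome der Quantit\"at und die Lehre vom Mass. \emph{Berichte \"uber die Verhandlungen der K\"oniglich S\"achsischen Gesellschaft der Wissenschaften zu Leipzig}, 53, 1901.

\bibitem{Koopmans} T. C. Koopmans. Stationary ordinal utility and impatience. \emph{Econometrica}, 28, 1960.

\bibitem{KWS} N. Kucharczuk, T. W\k{a}s, and O. Skibski. PageRank for edges: axiomatic characterization. In \emph{Proceedings of AAAI}, 2022. arXiv:2112.04339.

\bibitem{May} K. O. May. A set of independent necessary and sufficient conditions for simple majority decision. \emph{Econometrica}, 20, 1952.

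\bibitem{Page} L. Page, S. Brin, R. Motwani, and T. Winograd. The PageRank citation ranking: bringing order to the Web. Technical report, Stanford InfoLab, 1999.

\bibitem{PV} I. Palacios-Huerta and O. Volij. The measurement of intellectual influence. \emph{Econometrica}, 72, 2004.

\bibitem{Smith} J. H. Smith. Aggregation of preferences with variable electorate. \emph{Econometrica}, 41, 1973.

\bibitem{WRS} T. W\k{a}s, T. Rahwan, and O. Skibski. Random walk decay centrality. In \emph{Proceedings of AAAI}, 2019.

\bibitem{WS18} T. W\k{a}s and O. Skibski. Axiomatization of the PageRank centrality. In \emph{Proceedings of IJCAI}, pages 3898--3904, 2018.

\bibitem{WS21} T. W\k{a}s and O. Skibski. An axiom system for feedback centralities. In \emph{Proceedings of IJCAI}, 2021. arXiv:2105.03146.

\bibitem{WS23} T. W\k{a}s and O. Skibski. Axiomatic characterization of PageRank. \emph{Artificial Intelligence}, 318, 2023. arXiv:2010.08487.

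\bibitem{Young} H. P. Young. Social choice scoring functions. \emph{SIAM Journal on Applied Mathematics}, 28, 1975.

\end{thebibliography}

\end{document}
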